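# Semi-supervised K-means Stays Hard When Almost Every Cluster Is Labeled

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoder and Priebe analyze k-means when $G$ of the $k$ optimal clusters, chosen uniformly at random, come with labeled examples. Their guarantee improves as $G$ grows. We determine, up to an arbitrarily small error in the exponent, how fast the guarantee of any efficient algorithm can improve. Suppose that all but a random fraction $\theta$ of the optimal clusters are revealed in full. An expected approximation ratio of $1+O(\theta)$ is then easy to attain. Assuming that sparse learning parity with noise is hard, we prove that for every $\varepsilon>0$ there is a $c>0$ such that the ratio $1+c\,\theta^{1+\varepsilon}$ is unattainable in polynomial time, for every fixed $\theta>0$. In particular, no level of supervision below 100% admits an approximation scheme.

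## 1. Introduction

Given a finite set $\mathcal X\subset\mathbb R^d$ and an integer $k$, the k-means problem asks for a set $C$ of $k$ centers minimizing
$$\phi(\mathcal X;C)=\sum_{x\in\mathcal X}\min_{c\in C}\|x-c\|^2 .$$
Arthur and Vassilvitskii [2] show that `k-means++` has expected approximation ratio at most $8(\ln k+2)$, and Reddy [3] has recently found the exact ratio, which is $2\ln k+O(1)$. Slower algorithms reach a constant ratio [4], now $3+\ln 2+\varepsilon$ [5]. Awasthi et al. [6] show that some constant ratio above one is NP-hard.

Yoder and Priebe [1] ask what is gained from labels. In their model, $G$ optimal clusters are chosen uniformly at random, and random members of each are labeled. Their algorithm `ss-k-means++` has expected ratio at most $8(2+\ln(k-G))$. They report performance as a function of the supervision level $G/k$. We ask how good that function can be for an arbitrary polynomial-time algorithm.

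The closest lower bounds concern queries to an oracle. Under the Exponential Time Hypothesis, Ailon et al. [7] show that some constant ratio requires $k/\mathrm{polylog}\,k$ same-cluster queries. Ergun et al. [8] prove a related bound for queries to a noisy label predictor. Ghoshal et al. [9] show that Max 3-Lin stays hard, under exponential-time assumptions, when a sufficiently small random fraction of a solution is revealed. All of these results concern scarce advice. We know of no earlier hardness of approximation for k-means when most of the optimal clusters, chosen at random, are known.

The random choice of classes in [1] is what makes the question difficult. If an adversary chose the unlabeled classes, one could pad a hard instance with easy clusters and label only those. Under random supervision, 99% of the solution to the hard instance is revealed as well. We build datasets in which the solution is stored in the *number* of clusters of each type, which is either $L$ or $L+1$ with $L=O(1/\theta)$. Counting the labeled clusters cannot tell these two values apart.

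Several ingredients are borrowed. The expander clouds are those of Papadimitriou and Yannakakis [10]. The Reed–Solomon graph in Lemma 3.1 is adapted from Karthik and Manurangsi [11], who build on [12]. The exchange in Lemma 4.3 is an absorber in the sense of Rödl, Ruciński and Szemerédi [13]. Replacing a weak leak by a rare total leak follows Duc, Dziembowski and Faust [14].

Section 2 fixes the model and the hardness assumption. Section 3 constructs the datasets. Section 4 proves the lower bound (Theorem 4.6), gives the nearly matching upper bound, and describes an obstacle to replacing the assumption by NP-hardness.

## 2. Preliminaries

**Definition 2.1 (Optimal partition).** The cost of a nonempty set $S$ about its centroid is
$$\mathrm{cost}(S)=\sum_{x\in S}\|x\|^2-\frac1{|S|}\Big\|\sum_{x\in S}x\Big\|^2 .$$
The optimal potential $\phi_{OPT}$ equals the least total cost of a partition of $\mathcal X$ into $k$ nonempty clusters. A partition attaining it is *optimal*.

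Any $k$ centers $C$ yield a partition into exactly $k$ nonempty clusters of cost at most $\phi(\mathcal X;C)$: assign points to nearest centers, then split clusters if necessary.

**Definition 2.2 (Supervision level).** Let $0<\theta\le1$. At *supervision level* $1-\theta$, an algorithm receives $\mathcal X$, $k$, and $G=\lceil(1-\theta)k\rceil$ uniformly random clusters of an optimal partition. It has *ratio* $R$ if, for every $\mathcal X$, $k$ and optimal partition, it returns $k$ centers with $\mathbb E[\phi(\mathcal X;C)]\le R\,\phi_{OPT}$.

Such an algorithm can draw the exemplars of [1] for itself, so our lower bound also holds in that model. If $g$ exemplars per class are required, repeat every point $g$ times. The output need not respect the labels.

**Definition 2.3 (Sparse LPN).** Let $0<\alpha<1$. A secret $s\in\mathbb F_2^N$ is uniform. We are given $\lceil N^{1+\alpha}\rceil$ independent samples $(i,j,l,\;s_i+s_j+s_l+e)$, where $(i,j,l)$ is a uniform triple of distinct indices and $e\sim\mathrm{Bernoulli}(N^{-\alpha})$. The *sparse LPN assumption* is that, for some $\alpha$, every polynomial-size circuit family recovers $s$ with probability below $1/2$ for all large $N$.

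Assumptions of this kind go back to Alekhnovich [15]. Applebaum, Barak and Wigderson [16] base public-key encryption on this problem with about $N^{1.4}$ samples and noise about $N^{-0.2}$. For small $\alpha$, our version has fewer samples and more noise, so it is only harder.

We write $d_{TV}$ for total variation distance. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, with $\alpha,\varepsilon,\theta$ fixed.

## 3. Hard Semi-supervised Datasets

We pass from a linear system to a covering problem, and from there to points. The constants $\Delta,h,H,\rho,\delta,\lambda,\kappa,C_1,C_2$ below depend only on $\alpha$ and $\varepsilon$, and never on $\theta$.

### 3.1 The linear system

Let $\Delta=\max\{100,\,8\lceil2/\alpha\rceil\}$. The system $\Phi$ has $n$ variables over $\mathbb F_2$ and $m=\Delta n$ equations, each on four distinct variables. Every variable is the first variable of exactly $\Delta$ equations. The other three variables of each equation are chosen uniformly, independently for different equations.

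Draw $s\in\mathbb F_2^n$ uniformly. The right side $y_j$ of equation $j$ is the sum of its four values under $s$, flipped independently with probability $\eta_0=8n^{-\alpha}/\theta$. Let $\mathrm{viol}(s')$ be the number of equations violated by an assignment $s'$.

### 3.2 Elements and types

We define a set of *elements* and a family of pairs and triples of elements, called *types*.

For a variable occurring in $f$ equations, take a simple cubic expander on $2f$ vertices and subdivide $f$ of its edges. Call the result the variable's *cloud*. Cubic expanders exist in all even sizes [17], and subdivision changes expansion by a constant factor. So, for an absolute $c_0>0$, every set $W$ of at most half the vertices of a cloud has at least $c_0|W|$ outgoing edges.

Give each cloud vertex a triple type consisting of three new elements. For each cloud edge, add a pair type containing one element from the triple of each endpoint, using every element at most once. The $f$ unused elements are *ports*. Give one to each equation containing the variable.

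For equation $j$, create $6-y_j$ elements called *hubs*, reading $y_j$ as $0$ or $1$. Join every two hubs by a path of three pair types through two new elements. Join four hubs to the four ports by pair types. Declare a fifth hub *special*. The hubs and path elements are the *internal* elements of the equation.

Let $\Gamma$ be the graph joining two elements when they share a type. Each edge of $\Gamma$ lies in one type, and each element has at most six types and six neighbors. The only triangles are the triple types. These are disjoint, so $\Gamma$ contains no $K_4$. There are at most $72m$ elements.

The assignment $s$ determines a bit $b_\tau$ for every type $\tau$.

- In the cloud of variable $i$, triples get $s_i$. The pair types of the cloud, and those joining its ports to hubs, get $1-s_i$.
- In equation $j$, the number of hubs not yet covered by a type with bit $1$ is even exactly when $s$ satisfies the equation. If it is odd, set the special hub aside. Match the remaining uncovered hubs by a fixed rule. The path between two matched hubs gets bits $1,0,1$, and every other path gets $0,1,0$.

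The types with bit $1$ cover each element exactly once, except that they miss the special hub of each violated equation.

A cloud with $f$ ports has $7f$ types. We may therefore *assign* every type to an equation so that each equation receives at most $28+49=77$ types, whose bits are determined by $\Phi$ and the four values of $s$ in that equation.

### 3.3 Points

Put
$$h=\lceil2/\varepsilon\rceil,\qquad H=\max\{1260h,\ \lceil2+2/c_0\rceil\},\qquad \rho=H^{-H}.$$

**Lemma 3.1.** *For every $\lambda\in(0,1)$ there is a $\kappa>0$ such that, for every prime $q\ge H$, there are sets $A,B$ of polynomials over $\mathbb F_q$ with the following properties. Let $E\subset A\times B$ be the set of pairs that agree at exactly $H$ points.*

1. *Distinct members of $A$, or of $B$, agree at fewer than $h$ points. A member of $A$ and a member of $B$ agree at no more than $H$ points.*
2. *$|E|\ge\rho|A||B|$ and $|A|,|B|\ge\kappa q^h$.*
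3. *If $A'\subset A$ and $B'\subset B$ each have relative size at least $\lambda$, then $|E\cap(A'\times B')|\ge\lambda^2|E|/2$.*

*Proof.* Let $A_0$ be the polynomials of degree less than $h$. Let $B_0=P+A_0$, with $P$ monic of degree $H$. These sets satisfy (1). For uniform $P$, a given pair agrees at $H$ points with probability $\binom qH/q^H\ge\rho$. Fix a $P$ for which such pairs have density at least $\rho$.

Let $\xi=\lambda^2/6$. Choose nonempty $A\subset A_0$ and $B\subset B_0$ to maximize the density of such pairs times $(|A||B|)^\xi$. Comparison with $(A_0,B_0)$ gives (2) with $\kappa=\rho^{1/\xi}$.

By maximality, a subrectangle of $A\times B$ with relative area $w$ contains at most a fraction $w^{1-\xi}\le w+\xi$ of $E$. The complement of $A'\times B'$ consists of three rectangles. Hence $A'\times B'$ contains at least a fraction $\lambda^2-3\xi=\lambda^2/2$ of $E$. ∎

Each element $a$ will have a *pool* of points. Orient the edges of $\Gamma$ by a fixed rule. For each edge, every point in the tail's pool carries a *tag* from $A$, and every point in the head's pool carries a tag from $B$.

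Consider a type $\tau=\{a_1,\dots,a_r\}$, where $r\in\{2,3\}$. A point in pool $a_i$ has $r-1$ tags on edges of $\tau$. Together these form its *$\tau$-tag*, which ranges over a set $\Omega_i$. Let $\mathcal T\subset\prod_i\Omega_i$ consist of the tuples whose two tags on each edge of $\tau$ form a pair in $E$. Thus $\mathcal T$ is a copy of $E$ or $E^3$. Let $\mu_i$ be the $i$th marginal of the uniform law on $\mathcal T$.

The parameters $L,\lambda,q$ are fixed in Lemma 4.3.

> **Algorithm 1: Construction of the dataset**
>
> **Input:** $\Phi$ and $s$. **Output:** $\mathcal X$ and a partition $\mathcal P$.
>
> 1. For each type $\tau$, create $L+b_\tau$ clusters, called $\tau$-clusters. Each has one new point in every pool of $\tau$.
> 2. For each violated equation, create a singleton cluster in the pool of its special hub.
> 3. Independently for each $\tau$, draw the $\tau$-tags as follows. Each $\tau$-cluster gets an independent uniform tuple of $\mathcal T$. Every other point of pool $a_i$ gets an independent sample of $\mu_i$. Condition on no two points of one pool having the same tag on an edge of $\tau$.
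> 4. Give each edge of a pair type 21 copies of $\mathbb F_q^2$ as coordinates, and each edge of a triple type 20 copies. A point with tag $p$ on that edge has ones on the graph of $p$ in each copy.
> 5. Give each point further ones, in private coordinates indexed by its pool and tags, until its squared norm is $\Lambda=126q$. For points in the pools of special hubs, use $\Lambda+4H-2$ instead. All remaining coordinates are zero.

Set $k=|\mathcal P|$. If element $a$ lies in $f_a$ types, its pool has exactly $f_aL+1$ points, whatever $s$ is.

Distinct points of one pool have inner product at most $126h\le H/10$. Points in adjacent pools have inner product at most $21H$ across a pair type and at most $20H$ within a triple type. Equality holds inside the clusters of $\mathcal P$. All other pairs of points are orthogonal.

## 4. Theoretical Results

The proof has four steps.

1. Show that $s$ is an optimal assignment, and that every nearly optimal assignment is close to $s$ or its complement.
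2. Show that $\mathcal P$ is an optimal partition, and that every nearly optimal partition yields a nearly optimal assignment.
3. Show that the labels say little about each bit $b_\tau$.
4. Generate the dataset and its labels from LPN samples, and use a good clustering to recover the secret.

**Lemma 4.1.** *With high probability, $\mathrm{viol}(s)=o(n)$ and $s$ minimizes $\mathrm{viol}$. Moreover, if $s'$ differs from $s$ or from its complement exactly on a set $U$ with $|U|\le n/2$, then*
$$\mathrm{viol}(s')\ge\Delta|U|/4-\mathrm{viol}(s).$$

*Proof.* Fix $U$ with $0<\sigma=|U|/n\le1/2$. Consider the $\Delta|U|$ equations whose first variable is in $U$. For large $n$, each independently meets $U$ in an even number of variables with probability at most $\min\{3\sigma,0.55\}$.

If $\sigma\le1/100$, the probability that more than three quarters of them do so is at most
$$\big(2(3\sigma)^{3/4}\big)^{\Delta|U|}\le\sigma^{25|U|}.$$
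If $\sigma>1/100$, Hoeffding's inequality bounds it by $e^{-0.08\Delta|U|}\le e^{-8|U|}$. There are at most $(e/\sigma)^{|U|}$ sets of each size. So with high probability every such $U$ meets at least $\Delta|U|/4$ equations in an odd number of variables.

These equations change status when $U$ is flipped, while complementing all variables changes none. This proves the displayed inequality.

The expected number of violated equations containing a given variable is $4\Delta\eta_0$. The probability that there are at least $\lceil2/\alpha\rceil$ is at most $(4\Delta\eta_0)^{\lceil2/\alpha\rceil}=O(n^{-2})$. Thus with high probability every variable is in at most $\Delta/8$ violated equations. At most half of the equations that change status were then violated by $s$, so $s$ is optimal. Finally, $\mathbb E[\mathrm{viol}(s)]=\eta_0m=o(n)$. ∎

**Lemma 4.2.** *From any partition $\mathcal Q$ of $\mathcal X$ into $k$ nonempty clusters, one can compute in polynomial time an assignment $\hat s$ with*
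$$\mathrm{viol}(\hat s)-\mathrm{viol}(s)\le\mathrm{cost}(\mathcal Q)-\mathrm{cost}(\mathcal P).$$
*In particular, $\mathcal P$ is optimal whenever $s$ minimizes $\mathrm{viol}$.*

*Proof.* Call a point special if it is in the pool of a special hub. Let $w(x)=21H-1$ for special points and $w(x)=19H$ for the others. Define
$$\psi(S)=\Lambda-17H+\sum_{x\in S}w(x)-\frac1{|S|}\Big\|\sum_{x\in S}x\Big\|^2 .$$
Then
$$\mathrm{cost}(\mathcal Q)=\sum_{x\in\mathcal X}\big(\|x\|^2-w(x)\big)-k(\Lambda-17H)+\sum_{S\in\mathcal Q}\psi(S),\tag{1}$$
and only the last sum depends on $\mathcal Q$.

A special singleton has $\psi=1$, and any other singleton has $\psi=2H$. If $S$ has $z\ge2$ points, of which $z'$ are special, then
$$\psi(S)=(19z-17)H+z'(2H-1)\Big(1-\frac2z\Big)-\frac2z\sum_{\{x,x'\}\subset S}\langle x,x'\rangle .$$
The middle term is nonnegative.

Call $S$ *regular* if it consists of one point from each pool of some type. The inner product bounds give $\psi(S)\ge0$ for regular $S$. Triple types contain no special hub, so equality holds for the regular clusters of $\mathcal P$. Hence
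$$\sum_{S\in\mathcal P}\psi(S)=\mathrm{viol}(s).\tag{2}$$

Now let $S$ be irregular.

- If $z=2$, the inner product is at most $20H$, so $\psi(S)\ge H$.
- If $z=3$, at most two pairs lie in adjacent pools, so $\psi(S)\ge40H-\frac23(42.1H)>11H$.
- If $z\ge4$, the pairs lying in adjacent pools form a $K_4$-free graph on $S$. By Turán's theorem there are at most $z^2/3$ of them. So $\psi(S)\ge(19z-17-14z-0.1z)H\ge zH/2$.

Thus every irregular cluster other than a special singleton has $\psi(S)\ge|S|H/2$.

Call an element *dirty* if its pool meets an irregular cluster of $\mathcal Q$, and *clean* otherwise. If $D_1$ special hubs and $D_2$ other elements are dirty, then
$$\sum_{S\in\mathcal Q}\psi(S)\ge D_1+HD_2/2.\tag{3}$$

Write the number of regular clusters of type $\tau$ in $\mathcal Q$ as $L+v_\tau$, with $v_\tau\in\mathbb Z$. Counting the pool of a clean element $a$ gives
$$\sum_{\tau\ni a}v_\tau=1.\tag{4}$$

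Let $\hat s_i$ be the majority parity of $v_\tau$ over the triples in the cloud of $i$. If both elements of a cloud edge are clean, (4) shows that its two triples have the same $v_\tau$. So at most $D_2$ cloud edges join triples of different parities. By expansion, at most $D_2/c_0$ triples in all are in the minority.

Suppose that the internal elements and ports of equation $j$ are clean, and that the triples of its ports are in the majority. Sum (4) over its internal elements, modulo 2. Their number is congruent to $y_j$, and every pair type on a path is counted twice. So the values $v_\tau$ of the four pair types at the ports sum to $y_j$. By (4) at the ports, these values are congruent to $1-\hat s_i$ for the four variables $i$. Hence $\hat s$ satisfies equation $j$.

Each element is internal to, or a port of, at most one equation, and each triple has at most one port. Therefore
$$\mathrm{viol}(\hat s)\le D_1+(1+1/c_0)D_2\le D_1+HD_2/2.$$
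Combining this with (1), (2) and (3) proves the lemma. ∎

We turn to the labels. For now, leave each cluster of $\mathcal P$ unlabeled independently with probability $\theta/2$, and reveal the rest.

To separate the information about different types, we place the points in *slots*. Pool $a$ has one spare slot and, for each $\tau\ni a$, $L$ slots called $\tau$-slots. A singleton of $\mathcal P$ goes to the spare slot of its pool. For $\tau=\{a_1,\dots,a_r\}$ we proceed as follows.

- If $b_\tau=1$, list the $\tau$-clusters with the unlabeled ones first. For $i=1,\dots,r$, the point of the $i$th cluster in pool $a_i$ goes to that pool's spare slot.
- For either value of $b_\tau$, the remaining $L$ points of $\tau$-clusters in each pool go to its $\tau$-slots in an independent uniform order.

Every slot receives exactly one point, and the placement ignores the tags.

The *view* $V_\tau$ consists of the labeled $\tau$-clusters, as sets of slots, and the $\tau$-tags of all slots in the pools of $\tau$. The views and the list of labeled singletons determine $\mathcal X$ and all the labeled clusters.

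Given $\Phi$ and $s$, the views are independent of each other and of the singleton labels. Indeed, the $\tau$-clusters as sets of slots, and their labels, depend only on random choices made for $\tau$. Given the whole placement, tags of different types are independent, and the law of the $\tau$-tags depends only on the $\tau$-clusters. For the same reason, given $\Phi$, the law of $V_\tau$ depends only on $b_\tau$.

**Lemma 4.3.** *Let $0<\delta_0<1$ and $\lambda=\rho\delta_0/100$. Let $L=\lceil C_1/\theta\rceil$, where $C_1$ is sufficiently large in terms of $\delta_0$ and $\rho$. Let $q$ be the least prime with $q\ge H$ and $q^h\ge60(6L+1)^2/(\rho\kappa\delta_0)$. Then the laws of $V_\tau$ for $b_\tau=0$ and $b_\tau=1$ are within total variation distance $\delta_0$.*

*Proof.* Before the conditioning in step 3 of Algorithm 1, the tags of one pool on one edge are independent. Each takes any given value with probability at most $1/(\rho\kappa q^h)$. A repeated tag therefore has probability at most $6(6L+1)^2/(\rho\kappa q^h)\le\delta_0/10$. We drop the conditioning in both laws, at a total cost of $\delta_0/5$.

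Let $\ell$ be the number of labeled $\tau$-clusters. The likelihood ratio of $\ell$ under $b_\tau=0$ against $b_\tau=1$ is
$$\frac{L+1-\ell}{(L+1)\theta/2}.$$
Under $b_\tau=1$ this has mean $1$ and variance at most $2/C_1$. So the two laws of $\ell$ are within distance $C_1^{-1/2}$. Under $b_\tau=0$, Chebyshev's inequality gives $u:=L-\ell\ge C_1/4$ except with probability $8/C_1$. Fix such an $\ell$.

In both cases the labeled clusters occupy uniformly random $\tau$-slots and carry independent uniform tuples of $\mathcal T$. Slots of other types carry independent samples of $\mu_i$. The tags in the remaining $\tau$-slots appear in uniform order. It therefore suffices to compare
$$W=(x_1,\dots,x_r;\ Y_1,\dots,Y_r),$$
where $x_i$ is the $\tau$-tag in the spare slot of $a_i$, and $Y_i$ is the multiset of $\tau$-tags in its $u$ unlabeled $\tau$-slots. Write $t_{j,i}$ for the $i$th component of a tuple $t_j$. The two laws are as follows.

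- In $W_0$, the vector $x$ has law $\prod_i\mu_i$. Independently, $Y_i$ consists of the $i$th components of $u$ independent uniform tuples of $\mathcal T$.
- In $W_1$, there are independent uniform tuples $t_1,\dots,t_{u+1}$. We have $x_i=t_{i,i}$, and $Y_i$ consists of the other $i$th components.

Given $t_0\in\mathcal T$, let $t_i'$ be $t_i$ with its $i$th component replaced by $t_{0,i}$. Say that $t_0$ *fits* $(t_1,\dots,t_r)$ if all of $t_1',\dots,t_r'$ lie in $\mathcal T$. On the edge $a_ia_j$, this requires the tag of $t_{0,i}$ to be an $E$-neighbor of the tag of $t_{i,j}$, and the tag of $t_{0,j}$ to be an $E$-neighbor of the tag of $t_{j,i}$.

Call $(t_1,\dots,t_r)$ *good* if each of these $r(r-1)\le6$ neighborhoods has relative size at least $\lambda$. On either side, vertices with smaller neighborhoods are incident to at most $\lambda|A||B|\le\lambda|E|/\rho$ edges. So goodness fails with probability at most $6\lambda/\rho<1/2$. When it holds, Lemma 3.1(3), applied to each edge of $\tau$, shows that at least a fraction $\gamma=(\lambda^2/2)^3$ of $\mathcal T$ fits.

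Let $Q$ be the law that draws a uniform good $(t_1,\dots,t_r)$ and then a uniform fitting $t_0$. Define $W_*$ like $W_1$, using $t_1,\dots,t_r,t_0$ and $u-r$ further independent uniform tuples. Given $t_1,\dots,t_r$, the tuple $t_0$ has density at most $1/\gamma$ relative to the uniform law. Lemma 4.4 below gives
$$d_{TV}(W_1,W_*)\le\frac{6\lambda}\rho+\frac1{2\sqrt{\gamma(u+1-r)}}.$$

The multisets $Y_i$ in $W_*$ are also the components of $t_1',\dots,t_r'$ and the same $u-r$ further tuples. The pair $(x,t')$ determines $(t_0,\dots,t_r)$, so
$$Q(x,t')\le\frac2{\gamma|\mathcal T|^{r+1}}.$$
Given $x$, the density of $t'$ relative to the uniform law on $\mathcal T^r$ is therefore at most $K(x)=2/(\gamma|\mathcal T|Q(x))$. Moreover,
$$\mathbb E_Q[K(x)]\le\frac{2\prod_i|\Omega_i|}{\gamma|\mathcal T|}\le\frac2{\gamma\rho^3}.$$

The law of $x$ under $Q$ is within $6\lambda/\rho$ of $\prod_i\mu_i$. Group the $u$ tuples into $\lfloor u/r\rfloor$ blocks of size $r$ and a remainder, with $t'$ as one block. Lemma 4.4 for each $x$, followed by Jensen's inequality, gives
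$$d_{TV}(W_0,W_*)\le\frac{6\lambda}\rho+\frac12\sqrt{\frac2{\gamma\rho^3\lfloor u/r\rfloor}}.$$

The errors sum to $\delta_0/5+12\lambda/\rho=0.32\,\delta_0$, plus terms that tend to zero as $C_1\to\infty$, uniformly in $\theta$. ∎

The proof used the following standard fact.

**Lemma 4.4.** *Take $M$ independent samples from a law $\pi$. Replace one by an independent sample whose density $f$ relative to $\pi$ is at most $K$. The law of the multiset changes by at most $\frac12\sqrt{K/M}$ in total variation.*

*Proof.* Put the replacement in a uniform position. The likelihood ratio of the sequence $(\omega_1,\dots,\omega_M)$ is $\frac1M\sum_if(\omega_i)$. Under $\pi^M$ it has mean $1$ and variance at most $K/M$. Apply the Cauchy–Schwarz inequality. ∎

We next show that the labeled dataset can be produced without knowing most of $s$.

**Lemma 4.5.** *Let $\delta>0$ be sufficiently small in terms of $\Delta$, and use Lemma 4.3 with $\delta_0=\delta/77$. On an extension of the probability space there is a record $\mathcal R$, specifying a set $Z\subset[n]$, with two properties.*

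1. *With high probability, $N:=n-|Z|\ge n/2$.*
2. *Fix any such record. From the record and half of the samples of a sparse LPN instance on the $N$ variables outside $Z$, a randomized polynomial-size circuit generates $\Phi$, $\mathcal X$ and the labeled clusters. With the LPN secret serving as $s$ outside $Z$, the joint law of $s$ and the output is within $o(1)$ of its true law given $\mathcal R$.*

*Proof.* Consider the at most 77 views assigned to equation $j$. For each, take the pointwise minimum of its two possible laws. By Lemma 4.3, the product of these minima has mass at least $1-\delta$. So the joint law of these views can be written as
$$(1-\delta)\nu_j+\delta\nu_j',$$
where $\nu_j$ depends only on $\Phi$, and $\nu_j'$ depends only on $\Phi$ and the four values of $s$ in equation $j$.

We may thus declare each equation *open* with probability $\delta$, independently of $\Phi$, $s$ and the singleton labels. We draw its views from $\nu_j'$ if it is open and from $\nu_j$ otherwise. Call an equation *flagged* if it is violated and its singleton is labeled. Call it *exposed* if it is open or flagged.

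Given $\Phi$, the open and flagged equations, and $s$ on the exposed equations, we can now generate $\mathcal X$ and the labeled clusters. For fixed $\theta$, the laws $\nu_j,\nu_j'$ come from a finite list of finite distributions, so a circuit can sample them with exponentially small error. The expanders are built into the circuit. It remains to generate $\Phi$.

Start with the variables of the exposed equations. While some equation has two or three variables in the current set, add its other variables. Let $Z$ be the result. Every equation has zero, one or four variables in $Z$.

Put $M=\lceil3\delta m\rceil$. With high probability at most $M$ equations are exposed. If the process then makes $10M$ steps, some set of $24M$ variables contains $10M$ equations. Let $\sigma=24M/n$, which is at most $73\delta\Delta$ for large $n$. The probability that such a set exists is at most
$$\binom n{24M}\binom{24\Delta M}{10M}\sigma^{30M}\le\big(e^{24}(7\Delta)^{10}\sigma^6\big)^M .$$
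For small $\delta$ this is $o(1)$ and $\sigma\le1/2$. This proves (1).

The record $\mathcal R$ lists the open and flagged equations, the set $Z$, the values $s|_Z$, the name and position of every occurrence of a variable of $Z$, and the right sides of the equations inside $Z$.

Replacing unrecorded variables by other variables outside $Z$ does not affect the process that produced $Z$. Hence, given $\mathcal R$, the unrecorded variables in the last three positions are uniform outside $Z$, subject to distinctness within each equation and independently across equations. The secret outside $Z$ is uniform. The equations not inside $Z$ are unflagged, so their noise bits are independent with mean
$$\eta=\frac{\eta_0\theta/2}{1-\eta_0+\eta_0\theta/2}\ge4n^{-\alpha}\ge2N^{-\alpha}.$$

Sort the LPN samples into lists by their first index. For each equation not inside $Z$, use fresh list entries as follows.

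- If one of its variables is in $Z$, we need three variables outside $Z$. Take the next sample from the list of the equation's first variable. If that variable is the one in $Z$, use a uniformly chosen list instead. Add the known value to the right side.
- If none is in $Z$, let $i$ be its first variable. Take the next sample $(i,j,l)$ from list $i$ and the next sample $(l,j',l')$ from list $l$. If $\{i,j\}$ meets $\{j',l'\}$, discard both and try again. Otherwise add them. By symmetry, the resulting equation on $(i,j,j',l')$ has the required law of variables.

The noise bits obtained are independent, with known means at most $2N^{-\alpha}$. Further independent flips raise each mean to exactly $\eta$.

This procedure is exact if the lists are infinite. With high probability, every actual list has at least $N^\alpha/4$ entries, and no equation needs more than three attempts. Each attempt uses the list of its own first variable at most once. It uses at most one other list, which is any given list with conditional probability $O(1/N)$. So with high probability every list is used $O(\log n)$ times, and none runs out. This proves (2). ∎

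**Theorem 4.6.** *Assume sparse LPN. For every $\varepsilon>0$ there is a $c>0$ such that, for every fixed $\theta\in(0,1]$, no randomized polynomial-time algorithm has ratio $1+c\,\theta^{1+\varepsilon}$ at supervision level $1-\theta$. This holds even for datasets in $\{0,1\}^d$.*

*Proof.* We have $L=O(1/\theta)$ and, by Bertrand's postulate, $q=O(L^{2/h})$. Hence
$$\phi_{OPT}\le\sum_x\|x\|^2\le72m(6L+1)(126q+4H)\le C_2\,n\,\theta^{-1-\varepsilon}.$$
Put $c=1/(10C_2)$. Suppose that an algorithm $\mathcal A$ has the stated ratio for some $\theta$.

Generate a labeled dataset by Lemma 4.5. The circuit does not know $k$, so it tries every $k'\le|\mathcal X|$ for which at least $\lceil(1-\theta)k'\rceil$ clusters are labeled. For each, it gives $\mathcal A$ that many labeled clusters, chosen uniformly, and stops $\mathcal A$ at its time bound. It decodes each output as in Lemma 4.2 and keeps the assignment $\hat s$ with the fewest violations.

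Consider the run with $k'=k$. With high probability $\mathcal P$ is optimal, by Lemmas 4.1 and 4.2. With high probability at least $\lceil(1-\theta)k\rceil$ clusters are labeled. Given $\mathcal X$, $\mathcal P$ and the number of labeled clusters, those passed to $\mathcal A$ form a uniform subset of $\mathcal P$. So the guarantee of $\mathcal A$ applies, and its expected excess over $\phi_{OPT}$ is at most $n/10$.

By Markov's inequality and Lemma 4.2, we have $\mathrm{viol}(\hat s)\le\mathrm{viol}(s)+n$ with probability at least $0.9-o(1)$. By Lemma 4.1, $\hat s$ then differs from $s$ or its complement on a set $U$ with
$$|U|\le\frac4\Delta\big(n+o(n)\big)\le\frac n{20}\le\frac N{10}.$$

Now use the other half of the LPN samples. A sample $(i,j,l,y)$ casts the vote $y+\hat s_j+\hat s_l$ for $s_i$. The vote is correct if the sample is noiseless and $j,l\notin U$, which has probability at least $0.8-o(1)$. With high probability every index gets at least $N^\alpha/4$ votes, and every majority is correct.

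The secret is therefore recovered with probability at least $0.9-o(1)$, averaged over $\mathcal R$. For each large $n$, fix the best record with $N\ge n/2$ and the best internal coins. This gives polynomial-size circuits that recover the LPN secret with probability above $1/2$ for infinitely many $N$, contrary to the assumption. ∎

The exponent in Theorem 4.6 cannot be taken below one.

**Proposition 4.7.** *The ratio $1+O(\theta)$ is attainable in polynomial time at supervision level $1-\theta$.*

*Proof.* Keep the centroids of the labeled clusters. Cluster the remaining points with $k-G$ centers, using an algorithm of constant ratio $R$ [4, 5]. Each optimal cluster is unlabeled with probability at most $\theta$, so the expected cost is at most $(1+(R-1)\theta)\phi_{OPT}$. ∎

One might hope to replace sparse LPN by $\mathrm{NP}\ne\mathrm{RP}$. The most direct approach is a reduction that simulates the labels. It meets an obstacle as soon as half of the clusters are labeled.

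**Proposition 4.8.** *Let $\theta\le1/2$. Suppose that a polynomial-time map sends each formula $F$ to a triple $(\mathcal X,k,T)$ with $k$ even, where $\phi_{OPT}=T$ if $F$ is satisfiable and $\phi_{OPT}>T$ otherwise. Suppose also that, for satisfiable $F$, a polynomial-time sampler reproduces the labeled clusters at level $1-\theta$ to within total variation $1/10$, for some distribution over optimal partitions. Then the polynomial hierarchy collapses.*

*Proof.* Run the sampler and keep $k/2$ of its clusters at random. Let $S$ be their union and $t$ their total cost. Let $\mathcal D_0$ be the law of $(S,t)$, and $\mathcal D_1$ the law of $(\mathcal X\setminus S,\,T-t)$. On malformed output, the two laws use different error symbols.

A random half of a partition has the same law as the other half. So if $F$ is satisfiable, $d_{TV}(\mathcal D_0,\mathcal D_1)\le1/5$. A value in both supports gives a partition into $k$ clusters of cost $T$. So if $F$ is unsatisfiable, the distance is $1$.

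Unsatisfiability thus reduces to Statistical Difference, which lies in $\mathrm{SZK}\subseteq\mathrm{AM}$ [18, 19]. The inclusion $\mathrm{coNP}\subseteq\mathrm{AM}$ collapses the hierarchy [20]. ∎

This excludes only reductions of the stated form.

## 5. Conclusions

Under sparse LPN, when all but a random fraction $\theta$ of the optimal clusters are revealed, the best polynomial-time ratio for k-means is $1+\theta^{1+o(1)}$ as $\theta\to0$. The lower bound applies to every efficient successor of `ss-k-means++`, however many exemplars the labeled classes have and however many Lloyd iterations follow within polynomial time.

Two questions remain. The factor $\theta^\varepsilon$ comes only from the length $q$ of the tags, and we do not know whether it can be removed. We also do not know whether a reduction that avoids Proposition 4.8 can give the same bound under a worst-case assumption.
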